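# Markov chains with discontinuous drifts can be transient when almost all their fluid limits drain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gast and Gaujal proved that a Markov chain is positive recurrent when all solutions of its fluid differential inclusion shrink within a common time. We show that this hypothesis cannot be relaxed to almost every initial state, even when solutions are unique away from the origin.

We construct systems of eight parallel queues, indexed by $(a,b)\in(-1,1)^2$, with constant arrival rates and service rates set by finitely many linear thresholds. From Lebesgue-almost every state, the fluid limit drains if $a<0$ and diverges linearly if $a>0$. The chain, however, is transient if $(2+a)(2+b)>4$ and positive recurrent if $(2+a)(2+b)<4$. For every finite $p$, the family contains a transient chain whose fluid draining time is in $L^p$ of the unit ball, whereas $L^\infty$ would force positive recurrence. It also contains positive recurrent chains whose fluid limit diverges from almost every state.

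*Keywords:* Fluid limit, stability, transience, differential inclusion, threshold policies, queueing systems.

## 1. Introduction

Fluid limits reduce the stability of a queueing system to a deterministic question [6, 8]. Gast and Gaujal [10] made this reduction explicit for discontinuous drifts. They replace the drift $f$ by its convexification $F$ and prove that the chain is positive recurrent if all solutions of the differential inclusion (DI)

$$\dot y(t)\in F(y(t)) \tag{1}$$

shrink within a common time. They point out that this condition can be too strong when (1) has several solutions, and suggest that it is in general necessary when the solution is unique.

This paper asks how far the criterion can be improved when the solution from each nonzero state is unique. The fluid limit is then deterministic, and one might hope to disregard a negligible set of initial states. This is what one does when testing stability by integrating (1) from random starting points. We show that such a test can give the wrong answer with probability one, in either direction.

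Here is the mechanism, informally. Our DI has two families of spirals, $A$ and $B$. One turn along them multiplies the size of the state by $2^a$ and $2^b$ respectively. In both cases it doubles the relative deviation in one unstable direction. A solution that leaves $A$ comes close to $B$. A solution that leaves $B$ returns towards $A$, and sliding motion sets its unstable deviation *exactly* to zero. Almost every solution therefore follows $A$ forever, and its fate depends only on the sign of $a$.

The chain does not stay on either spiral. At size $r$ its relative fluctuations are of order $r^{-1/2}$, so it leaves $A$ after about $\frac12\log_2 r$ turns, with size $r^{1+a/2}$. The same happens along $B$. A round trip thus changes the size according to

$$r\longmapsto r^{(1+a/2)(1+b/2)},$$

which is symmetric in $a$ and $b$. Theorems 1 and 2 make this picture rigorous for eight queues under a threshold policy.

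We draw two consequences. The first (Section 3) concerns sufficiency: the fluid draining time guarantees stability when it is in $L^\infty$, but not when it is in $L^p$ for any given finite $p$. The second (Section 4) concerns necessity: a positive recurrent chain can have fluid limits that diverge from almost every state, and it can share its drift with a transient chain.

## 2. Threshold systems and their differential inclusions

This section recalls the results of [10] that we use (§2.1), builds the systems (§2.2) and states the main results (§2.3).

### 2.1. Fluid limits and draining time

All chains in this paper are irreducible and aperiodic on $\mathbb N^d$. They have bounded jumps and move at the multiples of a fixed slot length. Their drift per unit of time is the restriction of a bounded function $f$ on $\mathbb R_+^d$, with $f(sx)=f(x)$ for $s>0$ and $f_i(x)\ge0$ when $x_i=0$.

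We extend $f$ to $\mathbb R^d$ by $f(x)=f(x^+)$ and let $F(y)$ be the convex hull of the limit points of $f(y_j)$ over all sequences $y_j\to y$. Solutions of (1) exist, and those started in the orthant remain in it. Initial states are always taken in the orthant. We use two results.

* **Convergence** [10, Theorem 1]. If $X(0)=x_j$, $N_j=\|x_j\|\to\infty$ and $x_j/N_j\to y$, then on each bounded time interval the uniform distance from $X(N_j\,\cdot)/N_j$ to the set of solutions started at $y$ tends to $0$ in probability.
* **Stability** [10, Theorem 7]. The chain is positive recurrent if there are $T>0$ and $\lambda<1$ such that

$$\inf_{t\le T}\|y(t)\|\le\lambda\quad\text{for every solution with }\|y(0)\|=1. \tag{2}$$

We call the DI *well posed* if, for each $y\ne0$, all solutions started at $y$ coincide until they hit the origin. This hitting time $\tau(y)\le\infty$ is the *draining time*. Nothing is required of solutions started at the origin, which play no role in (2).

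### 2.2. Construction of the system

Fix $(a,b)\in(-1,1)^2$. We first define a piecewise linear map $\Phi$, and then a service policy that iterates it.

#### 2.2.1. The return map

Let $\varepsilon=8^{-5}$ and $h(s)=\min\{1,\max\{0,4-8s\}\}$. On $[0,1]^2$, set

$$G(\xi,\zeta)=\Big(\min\{2\xi,\,h(\zeta)\},\ \max\big\{\varepsilon\zeta,\ \min\{2\zeta,\,1-h(\xi)\}\big\}\Big).$$

Cut $[0,1]^2$ into squares of side $1/8$, and each square into two triangles. Give a vertex $(\xi,\zeta)$ the weight $2^a$ if $\xi\le1/4$, the weight $1/2$ if $\xi\in\{3/8,1/2\}$, and the weight $2^b$ if $\xi\ge5/8$. If $\omega$ has barycentric coordinates $\mu_i$ in a triangle with vertices $\omega^i$ and weights $\rho_i$, let

$$\rho(\omega)=\sum_i\mu_i\rho_i,\qquad \sigma(\omega)=\frac{\sum_i\mu_i\rho_i\,\omega^i}{\rho(\omega)},\qquad g=G\circ\sigma .$$

The *shape* of a triple $(r,u,z)$ with $r>0$ is $\omega=(\xi,\zeta)=(\min\{1,|u|/r\},\min\{1,|z|/r\})$. Writing $g(\omega)=(\xi',\zeta')$, define $\Phi(r,u,z)=(R,U,Z)$ by

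$$R=r\rho(\omega),\qquad U=R\,\xi'\operatorname{sgn}u,\qquad Z=R\,\zeta'\operatorname{sgn}z,$$

with $\operatorname{sgn}0=0$.

The map $(r,r\omega)\mapsto(R,R\sigma(\omega))$ is linear over each triangle, $G$ is piecewise affine, and $g$ preserves both axes. Hence $\Phi$ is continuous, positively homogeneous and piecewise linear with finitely many pieces. Moreover, $r/2\le R\le2r$ and $|U|,|Z|\le R$, and the shape of $(R,U,Z)$ is $g(\omega)$.

#### 2.2.2. The service policy

We describe the queue lengths $x=(x_0,\dots,x_7)$ by

$$\ell=x_0,\qquad (c_1,c_2,u,z,\bar u,\bar z,\theta)=(x_1-x_0,\dots,x_7-x_0).$$

We call $\ell$ the *level*, $c=(c_1,c_2)$ the *clock*, and the other five coordinates the *registers*. Let

$$r=|c_1|+|c_2|,\qquad m_1=\max\{3r,|u|,|z|,|\bar u|,|\bar z|,|\theta|\},\qquad m_2=\max\{m_1,\ell/2\}.$$

We call $r$ the *radius*. The system is *paused* if $m_2>4r$. When it is not paused, it is in *phase I* if $c_1<0$ and $c_2<0$, in *phase II* if $c_1>0$, and in *phase III* if $c_1<0<c_2$.

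Write $[s]_k$ for the projection of $s$ on $[-k,k]$, and put $\vartheta=[\theta]_{c_1^+/2}$. A register $w$ *tracks* a target $s$ if its velocity is $10\operatorname{sgn}(s-w)$. It *rests* if it tracks $[w]_{3r}$, so a resting register with $|w|\le3r$ has velocity $0$. The velocities are assigned as follows.

* The level has velocity $30\operatorname{sgn}(2m_1-\ell)$.
* The clock has velocity $0$ when the system is paused, and $(-\operatorname{sgn}(c_2-\vartheta),\ \operatorname{sgn}c_1)$ otherwise.
* In phase I, $(\theta,\bar u,\bar z)$ track $((R-r)/2,U,Z)$, where $(R,U,Z)=\Phi(r,u,z)$.
* In phase III, $(u,z)$ track $([\bar u]_{3r},[\bar z]_{3r})$.
* In all other cases the registers rest.

Thus $\Phi$ is computed in phase I, the radius is updated in phase II, and the result is copied back in phase III. Iterating a map by alternately updating two copies of its variables is an idea of Branicky [5]; see also [1] for computation by piecewise constant fields.

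Let $v(x)$ be this velocity in the original coordinates, so that $|v_i|\le40$. Slots have length $10^{-3}$, and at most one event occurs in a slot. It is an arrival at queue $i$ with probability $41/1000$, or a departure from a nonempty queue $i$ with probability $(41-v_i(x))/1000$. These probabilities add up to at most $0.976$.

We denote the resulting chain by $X^{a,b}$. It is the uniformization of eight queues with Poisson arrivals of rate $41$ and service rates in $[1,81]$. The service rates are constant on each of finitely many polyhedral cones. The drift is $f_i=v_i$ if $x_i>0$, and $f_i=41$ otherwise.

### 2.3. Main results

**Theorem 1.** *For all $(a,b)\in(-1,1)^2$, the DI of $X^{a,b}$ is well posed. Moreover:*

*(i) If $a>0$, then for Lebesgue-almost every $y$, the solution started at $y$ never hits the origin and satisfies $\liminf_{t\to\infty}\|y(t)\|/t>0$.*

*(ii) If $a<0$, then $\tau(y)<\infty$ for almost every $y$, and $\int_{\|y\|\le1}\tau(y)^p\,dy<\infty$ for every $p>0$ with $20bp<1$.*

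*Proof.* See Appendix A. □

**Theorem 2.** *Let $(a,b)\in(-1,1)^2$.*

*(i) If $(2+a)(2+b)>4$, then $X^{a,b}$ is transient.*

*(ii) If $(2+a)(2+b)<4$, then $X^{a,b}$ is positive recurrent. Its stationary distribution has a finite moment of order $p>0$ whenever $(1+p)\max\{a,b\}<1$.*

*Proof.* See Appendix B. □

## 3. Application 1: Sufficient conditions for stability

The criteria of [6, 8, 10], like the one of Jonckheere and Shneer [13] for smooth homogeneous drifts, ask for a bound that is uniform over initial states. For a well-posed DI, a null set can be ignored provided that the bound stays uniform.

**Proposition 3.** *Consider a chain as in §2.1 with a well-posed DI. If $\tau$ is essentially bounded on the unit ball, then the chain is positive recurrent.*

*Proof.* Let $T$ be the essential bound and let $\|y\|=1$. Take $y_j\to y$ with $\tau(y_j)\le T$. A subsequence of the corresponding solutions converges to a solution from $y$ that hits $0$ by time $T$. By well-posedness every solution from $y$ does so, which gives (2). □

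No finite moment can replace the essential supremum.

**Corollary 4.** *For every $p\in[1,\infty)$, one of the chains $X^{a,b}$ is transient although its DI is well posed and $\int_{\|y\|\le1}\tau(y)^p\,dy<\infty$.*

*Proof.* Take $b=1/(40p)$ and $a=-b/2$. Then $(2+a)(2+b)=4+b-b^2/2>4$, and Theorems 1(ii) and 2(i) apply. □

## 4. Application 2: Necessary conditions for stability

Partial converses to the fluid criterion are given in [9, 14, 16]. For piecewise constant drifts in dimension two, Jonckheere and Shneer [13] characterize stability outside a negligible set of parameters. On the negative side, Bramson constructed a stable network with an unstable fluid model [3], and a positive recurrent reflecting Brownian motion with a divergent fluid path [4]. These examples exhibit particular fluid solutions that fail to drain. Here the solution from each nonzero state is unique, and divergence occurs on a set of full measure.

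Stabilization by noise is known for diffusions with unbounded drifts [12, 17]. The logarithmic passage times near saddles that drive our example are familiar from noisy heteroclinic cycles [2, 18].

### 4.1. Divergence from almost every state

**Corollary 5.** *For every $p\in[1,\infty)$, one of the chains $X^{a,b}$ is positive recurrent with a finite stationary moment of order $p$, although its well-posed DI diverges linearly from almost every state.*

*Proof.* Take $a=1/(2+2p)$ and $b=-1/2$, and apply Theorems 1(i) and 2(ii). □

Stability of a network can depend on more than mean rates [7]. The next result shows that this persists when the DI is well posed. Consequently, no condition on a well-posed DI can characterize positive recurrence for all the chains of §2.1.

**Corollary 6.** *If $a>0$ and $(2+a)(2+b)<4$, the positive recurrent chain $X^{a,b}$ has the same drift as an irreducible transient chain with bounded jumps.*

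*Proof.* When $x_0=x_3=x_5>0$, we have $u=\bar u=0$ and therefore $v_0=v_3=v_5$. In these states, merge the arrivals at these three queues into one simultaneous event of probability $41/1000$. Merge their departures in the same way. The drift is unchanged. The chain is still irreducible: it can reach $0$, and from $0$ it can reach any state by first filling the longest of the three queues.

Start in the set $\Sigma$ of Appendix B with $u=\bar u=0$ and a large radius. The proof of Lemma 13(i) uses only the drift, the boundedness of jumps, and the fact that each clock coordinate moves by at most one per slot. It therefore applies to the new chain. Except with probability at most $1/r$, a turn started at radius $r$ keeps all queues nonempty, preserves $u=\bar u=0$, and multiplies the radius by at least $2^{a/2}$. These failure probabilities sum to less than one, so the chain is transient. □

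### 4.2. Cases where a converse holds

The exceptional null set in Corollary 5 cannot be empty. This is part (i) below, which is essentially known [13, 14]. Part (ii) shows that the necessity suggested in [10] does hold in our setting under the one-sided Lipschitz (OSL) condition: $\langle y-y',w-w'\rangle\le L\|y-y'\|^2$ for all $y,y'$ in the orthant, $w\in F(y)$ and $w'\in F(y')$.

**Proposition 7.** *Consider a chain as in §2.1.*

*(i) If every solution from a nonzero state avoids the origin and is unbounded, the chain is transient.*

*(ii) If $F$ is OSL, then (2) is necessary for positive recurrence.*

*Proof.* (i) By compactness of the set of solutions, there are $T,k>0$ such that every solution from the unit sphere stays above norm $2k$ on $[0,T]$ and reaches norm $3$ in that interval. Stop the chain at time $T\|x\|$, or earlier if its norm leaves $(k\|x\|,2\|x\|)$. By the convergence theorem, the expected value of $V=1/(1+\|\cdot\|)$ at this time is $(1/2+o(1))V(x)$. Lemma 12(i) applies.

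(ii) Suppose that (2) fails. Then there are a unit vector $y$ and $w\in F(y)$ with $\langle y,w\rangle\ge0$, since otherwise norms would decrease at a uniform rate. By homogeneity, $f(x)\in F(0)$ for all $x$. Apply the OSL inequality at $sy$ and $0$, and let $s\to0$. This gives $\langle y,f(x)\rangle\ge0$, so $\langle y,X\rangle$ is a submartingale with bounded increments. Under positive recurrence, optional stopping would give $\langle y,x'\rangle\ge\langle y,x\rangle$ for all $x,x'\in\mathbb N^d$, which is impossible. □

## 5. Conclusion and future work

For well-posed inclusions, a draining time in $L^\infty$ implies stability, and a draining time in $L^p$ with $p<\infty$ does not. Divergence from every nonzero state implies transience, and divergence from almost every state does not. Both failures occur for eight queues with linear thresholds, on open sets of the parameters $(a,b)$.

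Three questions remain. We have not treated the critical curve $(2+a)(2+b)=4$. We have not tried to minimize the number of queues. Finally, the construction relies on exact relations between service rates, and we do not know whether either phenomenon can survive arbitrary small perturbations of these rates.

## Appendix A. Proof of Theorem 1

In both appendices, $C$ and the constants in $O(\cdot)$ may depend on the fixed parameters, but not on the state.

### Appendix A.1. Orbits of the return map

Define

$$A=\{\xi\le\tfrac18,\ \zeta\le\tfrac14\},\qquad B=\{\xi\ge\tfrac34,\ \zeta\le\tfrac14\},\qquad Q=(\tfrac38,\tfrac12)^2,$$

and let $A_0=A\cap\{\xi\le\frac1{32}\}$, $B_0=B\cap\{\zeta\le\frac1{16}\}$ and $\omega^*=(\frac{28}{65},\frac{29}{65})\in Q$.

The map $\sigma$ sends each open face of the triangulation onto itself. It therefore preserves the comparison of each coordinate with any multiple of $1/8$. It changes $\zeta$ by a factor in $[1/4,4]$, and it is the identity where the weights are constant. In particular,

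$$\begin{aligned}\rho&=2^a,& g(\omega)&=(2\xi,\varepsilon\zeta)&&\text{if }\xi\le\tfrac14,\ \zeta\le\tfrac38,\\ \rho&=2^b,& g(\omega)&=(1,2\zeta)&&\text{if }\xi\ge\tfrac58,\ \zeta\le\tfrac38.\end{aligned}\tag{A.1}$$

With $g(\omega)=(\xi',\zeta')$, the definition of $G$ also gives:

* (P1) If $\zeta\ge1/2$ or $\xi=0$, then $\xi'=0$.
* (P2) If $\xi\le3/8$, then $\zeta'\le\varepsilon$.
* (P3) If $\zeta\le3/8$, then $\xi\ge1/4$ implies $\xi'\ge1/2$, and $\xi\ge1/2$ implies $\xi'=1$.
* (P4) If $\xi\ge1/2$ and $\zeta\ge1/4$, then $\zeta'\ge1/2$.
* (P5) In all cases, $2^{-17}\zeta\le\zeta'\le8\zeta$.

**Lemma 8.** *(i) If $\omega\in A\setminus A_0$, then $g^5(\omega)\in\{1\}\times[0,\zeta/8]$.*

*(ii) If $\omega\in B\setminus B_0$, then $g^5(\omega)\in\{0\}\times[0,\varepsilon]$.*

*(iii) Every $\omega\notin Q$ reaches $A\cup B$ in at most seven steps.*

*(iv) On $Q$ we have $\rho=1/2$. If $\omega$ and $g(\omega)$ are both in $Q$, then $g(\omega)-\omega^*=8J(\omega-\omega^*)$, where $J$ is the rotation by a right angle.*

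*Proof.* (i) The first step multiplies $\zeta$ by $8^{-5}$, and each of the next four multiplies it by at most $8$. By (A.1) and (P3), the successive values of $\xi$ are at least $\frac1{16},\frac18,\frac14,\frac12,1$.

(ii) After at most two steps, $\xi\ge3/4$ and $\zeta\ge1/4$. Now apply (P4), (P1) and (P2) in turn, and note that $\{0\}\times[0,\varepsilon]$ is invariant.

(iii) The following cases cover the complement of $Q$.

* If $\zeta\ge1/2$, two steps suffice, by (P1) and (P2).
* If $\xi\ge1/2$ and $\zeta\ge1/4$, three suffice, by (P4).
* If $\xi\ge1/2$ and $\zeta<1/4$, the image has $\xi'=1$. It is in $B$ or in the previous case, so four suffice.
* If $\xi\ge1/4$ and $\zeta\le3/8$, five suffice, by (P3).
* If $\xi\le3/8$, then $\zeta'\le\varepsilon$. The image is in $A$ or is at most one step from the previous case, so seven suffice.

(iv) On $Q$ we have $g=G$, with $2\xi,2\zeta>1/2$ and $\varepsilon\zeta<3/8$. An image in $Q$ must therefore equal $(4-8\zeta,8\xi-3)$. This affine map fixes $\omega^*$. □

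### Appendix A.2. Solutions of the inclusion

The *section* is the set of states that are not paused and satisfy $c_2=0>c_1$.

**Lemma 9.** *The DI is well posed. A solution started at $y$ with radius $0$ hits the origin by time $C\|y\|$. Any other solution reaches the section by time $C\|y\|$. Its triple $(r_0,u_0,z_0)$ at that time is a piecewise linear function of $y$ with finitely many pieces.*

*From a point of the section with triple $(r,u,z)$, the solution returns to the section after time $2(r+R)$, with triple $(R,U,Z)=\Phi(r,u,z)$. During this turn the radius stays between $r$ and $R$. At its end, $\ell=6R$ and all registers are at most $R$ in modulus.*

*Proof.* **Boundary.** At a nonzero boundary point of the orthant, $\ell\le m_1<2m_1$. All coordinates of $f$ are then at least $20$ nearby. Hence a solution lies in the open orthant at all positive times before it hits $0$, and there $f=v$.

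**Pause.** All targets of registers lie in $[-3r,3r]$. If $m_2>3r$, then either $m_2$ is attained by a register outside this interval, or $\ell>2m_1$. In both cases $\dot m_2\le-10$ almost everywhere. Since $|\dot r|\le2$, the quantity $m_2-4r$ then decreases at rate at least $2$.

The system is therefore paused only on an initial interval, and afterwards $m_2<4r$ until the origin is hit. During the pause the clock is fixed and

$$m_2(t)=\max\{3r,\ m_1(0)-10t,\ \ell(0)/2-15t\}.$$

This determines the duration of the pause. If $r=0$, the pause ends at the origin.

**Clock.** After the pause, $\dot c_1=-\operatorname{sgn}c_2$ near $c_1=0$, and $\dot c_2=-1$ near $c_2=0>c_1$. Phase boundaries are thus crossed instantly, in the cyclic order I, II, III. In phases I and III, the clock velocity and the radius are constant.

In phase II, $\dot c_2=1$. The register $\theta$ moves only when $|\theta|\ge3r$, and then $\vartheta=\pm c_1/2$. So $|\dot\vartheta|\le1/2$, and $c_2-\vartheta$ is strictly increasing. The clock moves with velocity $(1,1)$ while $c_2<\vartheta$, and with velocity $(-1,1)$ afterwards. Since $|\vartheta|\le c_1/2$, the radius changes by a factor of at most $3$ in this phase.

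In every case, the current state determines the clock on a short time interval.

**Registers and level.** Each of these coordinates solves a scalar inclusion. Once the radius and the target are known functions of time, two solutions with $w>w'$ satisfy $\dot w\le\dot w'$. This gives uniqueness. We apply it first to the resting registers, then to the tracking registers, and finally to the level. Hence the DI is well posed.

Until the first visit to the section, the clock and the registers follow polygonal paths with a bounded number of pieces. The slopes belong to a finite set, and each breakpoint solves a linear equation. This gives the piecewise linearity and the time bound.

**One turn.** Phase I lasts a time $r$. Its targets are constant, because resting does not alter the shape. They are at distance at most $6r$, so they are reached.

Now $\theta=(R-r)/2\in[-r/4,r/2]$, so $|\theta|<(r+\theta)/2$. In phase II the clock goes from $(0,-r)$ to $(r+\theta,\theta)$ and then to $(0,R)$, in time $r+R$. The radius varies monotonically. The registers $\theta,\bar u,\bar z$ are at most twice the radius and do not move.

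Phase III lasts a time $R$, and $(u,z)$ reach $(U,Z)$ from a distance at most $5R$. Finally, $|\ell-2m_1|$ is initially at most $8r$. It decreases at rate at least $10$ while it is positive, so $\ell=6R$ at the end. □

### Appendix A.3. Typical initial states

Let $(r_n,u_n,z_n)=\Phi^n(r_0,u_0,z_0)$, and let $\omega_n=(\xi_n,\zeta_n)$ be its shape.

**Lemma 10.** *For almost every $y$, we have $z_0\ne0$ and $\omega_0\ne\omega^*$.*

*Proof.* Call $y$ *exceptional* otherwise, and let

$$E=\{(u,z): z=0\text{ or }29|u|=28|z|\}.$$

We distinguish cases according to the phase that follows the pause. Phase boundaries form a null set.

*Phase II.* Resting preserves signs. A register moved by resting keeps a modulus at least $r_0$, because the radius is always at least $r_0/3$. Phase III copies $([\bar u]_{3r_0},[\bar z]_{3r_0})$ into $(u,z)$, from a distance at most $7r_0$. Hence $y$ is exceptional only if $(\bar u,\bar z)\in E$ initially. This is a null set.

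*Phase III.* Fix the radius, the registers and the level, and vary the remaining duration $s$ of the phase. The pause and the targets do not depend on $s$. As a function of $s$, the final pair $(u,z)$ is a polygonal path. Each coordinate has slope $\pm10$ until it reaches its target, and slope $0$ afterwards.

No nonzero velocity of this path is parallel to a line $29u=\pm28z$. So, for all but finitely many $s$, the pair lies on such a line only if it equals its target, and $z$ vanishes only if its target does. Outside a null set, an exceptional $y$ again has $(\bar u,\bar z)\in E$ initially.

*Phase I.* By the first case, an exceptional $y$ has $(\bar u,\bar z)\in E$ at the end of phase I. By the argument of the second case, outside a null set this requires $(U,Z)\in E$, where $(R,U,Z)=\Phi(r,u,z)$ is evaluated at $y$.

We may assume $z\ne0$, so that $Z\ne0$. Then $(U,Z)\in E$ means $29\xi'=28\zeta'$, and (P1) forces $\zeta<1/2$. With $\sigma(\omega)=(\tilde\xi,\tilde\zeta)$, we have

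$$\xi'\in\{2\tilde\xi,\ 1,\ 4-8\tilde\zeta\},\qquad \zeta'\in\{\varepsilon\tilde\zeta,\ 2\tilde\zeta,\ 8\tilde\xi-3\}.$$

Thus $\sigma(\omega)$ lies on one of nine lines, none of which is $\{\xi=1\}$. Since $\sigma$ is a piecewise projective homeomorphism that fixes this edge, the corresponding triples $(r,u,z)$ form a null set. □

**Lemma 11.** *Let $n^*=\inf\{n:u_n=0\}$. For every $n\ge1$, the set of $y$ in the unit ball with $n^*>20n+C$ has measure at most $Cn2^{-n}$.*

*Proof.* Discard the null set of Lemma 10, so that every $\zeta_k$ is positive by (P5). We use the following fact: if $\psi$ is a linear form whose norm is bounded below, then $\{|\psi|\le s\}$ has measure $O(s)$ in the unit ball.

Let $i$ be the first index with $\omega_i\notin Q$. If $i>n$, Lemma 8(iv) gives $0<\|\omega_0-\omega^*\|\le8^{-n}$. One of finitely many nonzero linear forms of $y$ is then $O(8^{-n})$. This happens on a set of measure $O(8^{-n})$.

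Now fix a value $i\le n$. By Lemma 8(iii), $\omega_k\in A\cup B$ for some $k\in[i,i+7]$. By Lemmas 8(iv) and 9, each of $2^iu_k$ and $2^iz_k$ equals

$$\psi_0(y)+8^i\psi_1(y),$$

where the pair of linear forms $(\psi_0,\psi_1)$ belongs to a finite list independent of $i$. The nonzero forms of this type have norms bounded below. Also $2^ir_k\le C$. Hence the set where $\xi_k$ or $\zeta_k$ lies in $(0,2^{-n})$ has measure $O(2^{-n})$. Summing over $i$ gives $O(n2^{-n})$.

Outside these sets, either $\xi_k=0$ and $n^*\le n+7$, or $\xi_k,\zeta_k\ge2^{-n}$. In the second case, (A.1) and Lemma 8(i) bring the orbit to $B$ within $n+5$ steps. By (P5), it arrives with $\zeta\ge2^{-18n-85}$. By (A.1) and Lemma 8(ii), $\xi$ vanishes within $18n+90$ further steps. Thus $n^*\le20n+102$. □

We can now prove Theorem 1. By Lemma 11, $n^*$ is finite almost everywhere. For $n\ge n^*$ we have $u_n=0$ and $r_{n+1}=2^ar_n$. After the pause, the norm of the state is comparable to the radius, and turn $n$ lasts $2(r_n+r_{n+1})$.

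If $a>0$, the norm and the elapsed time grow at the same geometric rate, which proves (i). If $a<0$, then $\rho\le2^{b^+}$ everywhere, so

$$\tau(y)\le C(n^*+1)\,2^{b^+n^*}\qquad\text{for }\|y\|\le1.$$

By Lemma 11, this is in $L^p$ when $20bp<1$. □

## Appendix B. Proof of Theorem 2

One family of Lyapunov functions will give both halves of the theorem, through the following state-dependent drift criterion in the style of [15].

**Lemma 12.** *Let $V>0$, $\lambda<1$ and $K\ge1$. Suppose that for each $x$ outside a finite set $H$ there is a stopping time $S$ such that*

$$0<S\le K\|x\|,\qquad \|X(t)\|\ge\|x\|/K\ \text{ for }t<S,\qquad \mathbb E_xV(X(S))\le\lambda V(x).$$

*(i) If $\inf V=0$, the chain is transient.*

*(ii) If $\|x\|^{1+p}\le CV(x)$ for some $p\ge0$, the chain is positive recurrent and has a finite stationary moment of order $p$.*

*Proof.* Let $X_j$ be the chain sampled at the successive stopping times, and let $j^*$ be the first index with $X_j\in H$. Then

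$$\mathbb E_x\sum_{j<j^*}V(X_j)\le\frac{V(x)}{1-\lambda},\qquad \mathbb P_x(j^*<\infty)\le\frac{V(x)}{\min_HV}.$$

In case (i), the second bound is less than $1$ for some $x$. On $\{j^*=\infty\}$ we have $V(X_j)\to0$. Hence $\|X_j\|\to\infty$, and so $\|X(t)\|\to\infty$.

In case (ii), the sum of $(1+\|X\|)^p$ over the slots between samples $j$ and $j+1$ is at most $CV(X_j)$. Its expected total before hitting $H$ is therefore finite from every state. Both claims follow. □

### Appendix B.1. One turn of the chain

Let $\Sigma$ be the set of states of the chain such that $c_2=0>c_1$, all registers are at most $5r/4$ in modulus, and $|\ell-6r|\le r$. On $\Sigma$, the norm is comparable to $r$. Let $\Sigma^*\subset\Sigma$ be defined by $|\ell-6r|\le r^{2/3}$. Let $\Sigma_A$ and $\Sigma_B$ consist of the states of $\Sigma^*$ whose shape is in $A$ and in $B$ respectively.

Starting from $\Sigma$, let $t_1<t_2<t_3<t_4$ be the successive first times at which $c_1=0$, $c_2\ge\vartheta$, $c_1=0$ and $c_2=0$. The *turn* ends at $t_4$, and primes denote values at that time.

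**Lemma 13.** *Start from $x\in\Sigma$ with large radius $r$, and let $(R,U,Z)=\Phi(r,u,z)$. There is an event $\mathcal G$, whose complement has probability $O(r^{-k})$ for every $k$, such that the following hold uniformly in $x$.*

*(i) On $\mathcal G$, the turn ends by time $7r$, no queue empties, and the radius stays above $r/3$. Moreover, $X(t_4)\in\Sigma^*$ and*

$$(r',u',z')=(R,U,Z)+O(\sqrt r\log r).$$

*(ii) If $x\in\Sigma_A$, then $u'=2^{a+1}u+\sqrt R\,(W+o(1))$ on $\mathcal G$. Here $W$ has bounded moments of every order and converges in law, as $r\to\infty$, to a centered Gaussian whose variance $\chi_A>0$ depends only on $a$. The same holds on $\Sigma_B$, with $z,b,\chi_B$ in place of $u,a,\chi_A$.*

*Proof.* Let $M(t)=X(t)-x-\int_0^tf(X(s))\,ds$ and $\Lambda=\log r$. Let $\mathcal G$ be the event that

$$\|M(t)-M(s)\|\le\Lambda\sqrt{t-s}\quad\text{for all slot times }s<t\le7r.$$

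By Azuma's inequality, its complement has probability at most $Cr^2e^{-\Lambda^2/C}$. We work on $\mathcal G$. The inequality $C\Lambda\sqrt s\le s/4+C^2\Lambda^2$ has two consequences.

* *Crossing.* A quantity that starts at a nonnegative value, and whose increments are at least $(t-s)/2-C\Lambda\sqrt{t-s}$, is positive after a time $O(\Lambda^2)$.
* *Tracking.* Suppose that $\psi$ has bounded jumps and that, while it is positive, its increments are at most $-k(t-s)+C\Lambda\sqrt{t-s}$, with $k\ge1$. By considering the last time at which $\psi\le0$, we get $\psi(t)\le(\psi(0)-kt/2)^++O(\Lambda^2)$.

(i) Write $r(t)$ for the current radius. We argue up to the first exit from the region where all registers have modulus below $3r(t)$ and $4r(t)<\ell<8r(t)$. In this region no queue is empty, the system is not paused, and resting registers have zero drift. Tracking with $k=18$ gives

$$|\ell(t)-6r(t)|\le(r-9t)^++O(\Lambda^2). \tag{B.1}$$

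The crossing estimate applies to $-c_2$ on $[0,t_1]$, to $c_1$ on $[t_1,t_2]$, to $c_2-\vartheta$ on $[t_2,t_3]$, and to $-c_1$ on $[t_3,t_4]$. For the third quantity we use $|\Delta\vartheta|\le|\Delta\theta|+|\Delta c_1|/2$. So, apart from an initial window of length $O(\Lambda^2)$, these four intervals are spent in phases I, II, II and III. The corresponding clock drifts are $(1,-1)$, $(1,1)$, $(-1,1)$ and $(-1,-1)$. Each coordinate moves by $O(\Lambda^2)$ during a window.

It follows that $t_1=r+O(\Lambda\sqrt r)$. In phase I the quantities $r(t),u,z$ have zero drift, and $\Phi$ is Lipschitz. The targets therefore have increments $O(\Lambda\sqrt{t-s})$. They start at distance at most $13r/4+o(r)$, so tracking with $k=10$ shows that they are matched at $t_1$ up to $O(\Lambda^2)$. The registers $\theta,\bar u,\bar z$ then rest. Until $t_4$ they stay within $O(\Lambda\sqrt r)$ of $(R-r)/2$, $U$ and $Z$.

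Along the fluid turn of Lemma 9, $c_2-\vartheta$ crosses zero with slope at least $1/2$. The clock of the chain thus follows that turn within $O(\Lambda\sqrt r)$, and

$$t_3=2r+R+O(\Lambda\sqrt r),\qquad t_4=2r+2R+O(\Lambda\sqrt r).$$

In phase III, $u$ and $z$ start at distance at most $7R/2+o(r)$ from $\bar u$ and $\bar z$. They match them at $t_4$ up to $O(\Lambda^2)$.

Throughout, the registers are at most $5r(t)/2+o(r)$ in modulus. Together with (B.1), this shows that the exit does not occur before $t_4$. It also shows, with the estimates above, that $X(t_4)\in\Sigma^*$. This proves (i).

(ii) Let $M^w$ be the component of $M$ in the coordinate $w$. By (A.1), $U=2^{a+1}u$ for shapes near $A$. The preceding estimates give

$$u'=2^{a+1}\big(u+M^u(t_1)\big)+M^{\bar u}(t_4)-M^{\bar u}(t_1)+O(\Lambda^2).$$

On $\mathcal G$, replacing $t_1$ and $t_4$ by $r$ and $2r+2R$ (rounded to a slot) costs $O(\Lambda^{3/2}r^{1/4})$. We may therefore define $W$ by

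$$\sqrt R\,W=2^{a+1}M^u(r)+M^{\bar u}(2r+2R)-M^{\bar u}(r).$$

This is a sum of $O(r)$ bounded martingale differences, so all moments of $W$ are bounded.

In the open orthant, a register $x_i-x_0$ with zero drift has conditional variance $164-2v_0$ per unit of time. On $\mathcal G$, we have $\int_s^tv_0=\ell(t)-\ell(s)+o(r)$. At times $0$, $r$ and $2r+2R$, the level equals $6r$, $6r$ and $6R$, up to $o(r)$. The total conditional variance of the sum is thus

$$164\cdot4^{a+1}r+164(r+2R)-12(R-r)+o(r).$$

Since $R=2^ar$, this equals $(\chi_A+o(1))R$ with $\chi_A>0$. The martingale central limit theorem [11, Corollary 3.1] gives the convergence of $W$. The proof on $\Sigma_B$ is identical. □

### Appendix B.2. The Lyapunov function

Put $\kappa_A=1+a/2$ and $\kappa_B=1+b/2$. Suppose that real numbers $\alpha_A,\alpha_B$ satisfy

$$\kappa_A\alpha_B<\alpha_A,\qquad \kappa_B\alpha_A<\alpha_B,\qquad a\alpha_A<\kappa_A,\qquad b\alpha_B<\kappa_B. \tag{B.2}$$

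Choose $\beta_A$ slightly above $a\alpha_A/\kappa_A$ and $\beta_B$ slightly above $b\alpha_B/\kappa_B$. Then $\beta_A,\beta_B<1$ and

$$\alpha_B<\alpha_A-\beta_A/2,\qquad \alpha_A<\alpha_B-\beta_B/2. \tag{B.3}$$

Let $\nu_A=2^{\kappa_A}>1$, let $\mathcal N$ be a standard Gaussian, and define

$$\varphi_A(\eta)=\mathbb E\,\Big|\eta+\sqrt{\chi_A/(\nu_A^2-1)}\;\mathcal N\Big|^{-\beta_A}.$$

Since $\beta_A<1$, this function is finite, positive and continuous, and $\varphi_A(\eta)\sim|\eta|^{-\beta_A}$ at infinity. Adding the variances of independent Gaussians gives

$$\mathbb E\,\varphi_A(\nu_A\eta+\sqrt{\chi_A}\,\mathcal N)=\nu_A^{-\beta_A}\varphi_A(\eta). \tag{B.4}$$

Define $\varphi_B$ in the same way. Let $\delta=r^{-1/2}\log^2(r+1)$ and $D=\max\{1,\xi\zeta/\delta\}$. Set

$$V(x)=\begin{cases}r^{\alpha_A}\varphi_A(u/\sqrt r)\,D^{|\beta_B|}&\text{on }\Sigma_A,\\ r^{\alpha_B}\varphi_B(z/\sqrt r)&\text{on }\Sigma_B,\\ r^\Gamma&\text{on the rest of }\Sigma,\\ (1+\|x\|)^{\Gamma+1}&\text{outside }\Sigma.\end{cases}$$

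Here $\Gamma\ge\max\{1,\alpha_A,\alpha_B\}$ is chosen so that $r^{-\Gamma}\le V\le r^{\Gamma-1}$ on $\Sigma_A\cup\Sigma_B$ for large $r$.

**Lemma 14.** *Under (B.2), the function $V$ satisfies the hypothesis of Lemma 12.*

*Proof.* In each of five cases we choose a stopping time $S$ for which $\limsup\mathbb E_xV(X(S))/V(x)<1$ as $\|x\|\to\infty$. We always truncate $S$ at time $K\|x\|$, and at the first time the norm falls below $\|x\|/K$, where $K$ is a large constant. In particular, $V(X(S))\le C\|x\|^{\Gamma+1}$.

In Cases 1–4, $S$ is the end of the $k$th turn for some $k\le12$, and primes now denote values at $S$. We may work on the intersection of the corresponding events $\mathcal G$, since its complement contributes $o(V(x))$. On this intersection the truncation is inactive, $X(S)\in\Sigma^*$, and $r'$ is comparable to $r$. Since $\Phi$ is Lipschitz, the final shape is $g^k(\omega)+o(\delta)$.

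**Case 1: $x\in\Sigma^*$ and $\omega\in A_0\cup B_0$.** Take one turn, and suppose first that $\omega\in A_0$. By (A.1), the turn ends in $\Sigma_A$. We have $\xi'\zeta'\le2\varepsilon\xi\zeta+o(\delta)$ and $\delta'\ge\delta/2$, so $D'\le D$. With $\eta=u/\sqrt r$, Lemma 13 gives

$$\eta'=(1+o(1))(\nu_A\eta+W)+o(1).$$

The ratio $\varphi_A(\eta')/\varphi_A(\eta)$ is at most $C(1+|W|)^{|\beta_A|}$, so it is uniformly integrable. Its expectation on $\mathcal G$ tends to $\nu_A^{-\beta_A}$. Along sequences where $\eta$ converges, this follows from (B.4). Along sequences where $|\eta|\to\infty$, it follows from the asymptotics of $\varphi_A$. Hence

$$\limsup\frac{\mathbb E_xV(X(S))}{V(x)}\le2^{a\alpha_A-\kappa_A\beta_A}<1.$$

For $\omega\in B_0$ the argument is the same, without the factor $D$.

**Case 2: $x\in\Sigma^*$ and $\omega\in A\setminus A_0$.** Here $V(x)$ is comparable to $r^{\alpha_A-\beta_A/2}D^{|\beta_B|}$, and $\zeta\le32\,\delta D$. Take five turns. By Lemma 8(i), they end in $\Sigma_B$ with $|z'|/\sqrt{r'}\le CD\log^2r$. By (B.3),

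$$V(X(S))\le Cr^{\alpha_B}(D\log^2r)^{|\beta_B|}=o(V(x)).$$

**Case 3: $x\in\Sigma^*$ and $\omega\in B\setminus B_0$.** Here $V(x)$ is comparable to $r^{\alpha_B-\beta_B/2}$. Take five turns. By Lemma 8(ii), they end in $\Sigma_A$ with $u'=O(\sqrt r\log r)$, so that $D'=1$. By (B.3),

$$V(X(S))\le Cr^{\alpha_A}(\log r)^{|\beta_A|}=o(V(x)).$$

**Case 4: $x\in\Sigma\setminus(\Sigma_A\cup\Sigma_B)$.** If $\omega\in Q$, take one turn. Then $V(X(S))\le(2^{-\Gamma}+o(1))V(x)$.

Otherwise, Lemma 8 and (A.1) give $k\in[1,12]$ such that $g^k(\omega)$ lies in $[0,\frac1{16}]\times[0,\varepsilon]$ or in $\{1\}\times[0,\frac18]$. After $k$ turns the chain is in $\Sigma_A\cup\Sigma_B$, where $V(X(S))\le Cr^{\Gamma-1}=o(V(x))$.

**Case 5: $x\notin\Sigma$.** Stop when the chain enters $\Sigma$ or its norm falls to $\|x\|/2$. We claim that this happens before the truncation with probability tending to one.

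It suffices to consider sequences along which $x/\|x\|$ converges. By Lemma 9, for $K$ large, every solution from the limit does one of two things by time $K-1$. Either it hits the origin, or it completes a turn. In the second case $c_2$ changes sign at a point where all the inequalities defining $\Sigma$ are strict. The chain's coordinate $c_2$ is an integer that moves by at most one per slot. The convergence theorem therefore proves the claim.

On this event, $V(X(S))\le(2^{-\Gamma-1}+o(1))V(x)$. On its complement, $V(X(S))\le CV(x)$. This completes the last case. □

### Appendix B.3. Choice of the exponents

Suppose first that $\kappa_A\kappa_B>1$. Take $\alpha_A=-s$ and $\alpha_B\in(-\kappa_Bs,\,-s/\kappa_A)$, with $s>0$ small. Then (B.2) holds. On the states of $\Sigma_A$ with $u=z=0$, we have $V=r^{-s}\varphi_A(0)$, which tends to $0$. Lemmas 14 and 12(i) give transience.

Suppose now that $\kappa_A\kappa_B<1$. Let $p\ge0$ and $s=1+p$ satisfy $s\max\{a,b\}<1$; the value $p=0$ always qualifies. Choose the exponents as follows.

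* If $a,b<0$, take $\alpha_A=\alpha_B=s$.
* If $a\ge0$, then $b<0$. Take $\alpha_B=s$ and $\alpha_A$ slightly above $\kappa_As$.
* If $b\ge0$, exchange the roles of $A$ and $B$.

In each case (B.2) holds and $\min\{\alpha_A,\alpha_B\}=s$. On $\Sigma_A$ we have $|u|/\sqrt r\le\sqrt r$, so (B.3) gives

$$CV\ge\min\{r^{\alpha_A},r^{\alpha_A-\beta_A/2}\}\ge r^s .$$

The same bound holds on $\Sigma_B$. Since $\Gamma\ge s$, we get $\|x\|^{1+p}\le CV(x)$ everywhere. Lemmas 14 and 12(ii) complete the proof of Theorem 2. □
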